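# Short proof of the analytical capacity formula for classical and classical-quantum channels with linearly independent outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a channel with finitely many linearly independent output distributions. Their span contains exactly one distribution to which they all have the same finite divergence. The theorem behind Hayashi's analytical algorithm says that this divergence is the capacity if and only if the coefficients of that distribution are nonnegative. We prove the whole statement, including existence and uniqueness, from one identity, one minimization over an affine space, and the positivity of the divergence. The same proof covers finite-dimensional classical-quantum (cq-) channels with linearly independent states. We also show that a companion theorem, which discards all inputs with negative coefficients, fails for a channel with four inputs. We prove instead that, when negative coefficients occur, at least one of these inputs can be discarded.

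## I. Introduction

The capacity of a channel is the maximum of its mutual information [2], and it is usually approximated by the iteration of Arimoto [3] and Blahut [4]. Exact calculation goes back to Muroga [5], who solved the Lagrange equations; see also [6], [7]. The reference [8] studied the problem geometrically, through the point equidistant from all output distributions and the signs of its barycentric coordinates. Hayashi [1] derived an analytical algorithm from information geometry and extended it to cq-channels. The later reference [9] generalized that algorithm through the reverse em-problem for Bregman divergences.

The main theorem of [1], its Theorem 1, decides when the equidistant point gives the capacity of a channel with linearly independent outputs. The existence, uniqueness, and calculation of this point are the subject of Lemmas 2–4 and Theorems 3–5 there. This paper obtains all of them from one short argument. It starts from Muroga's linear equations, and it minimizes the dual objective function of Chiang and Boyd [10] over their solutions. It needs no minimax formula, Kuhn–Tucker condition, duality theorem, or projection theorem.

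One further statement, Theorem 2 of [1], cannot be proved, because it is false as stated. We give a counterexample with the smallest possible number of inputs and prove a corrected statement. Algorithms 1 and 2 of [1] do not depend on the false statement.

Section II treats classical channels, and Section III presents the counterexample. Section IV turns to cq-channels. Section V compares the proof with earlier ones, and Section VI concludes.

## II. Capacity of classical channel

Let $\mathcal X=\{1,\dots,n_1\}$ and $\mathcal Y=\{1,\dots,n_2\}$, with sets of distributions $\mathcal P_{\mathcal X}$ and $\mathcal P_{\mathcal Y}$. A channel $W$ assigns $W_x\in\mathcal P_{\mathcal Y}$ to each $x\in\mathcal X$. We delete outputs that never occur, so that
$$\sum_x W_x(y)>0\quad\text{for all }y\in\mathcal Y. \tag{1}$$

Logarithms are natural. We write $\langle a,b\rangle:=\sum_y a(y)b(y)$, $H(P):=-\langle P,\log P\rangle$, and $D(P\|Q):=\langle P,\log P-\log Q\rangle$. The only property of the divergence needed for the main theorem is
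$$D(P\|Q)\ge0,\quad\text{with equality if and only if }P=Q. \tag{2}$$
Appendix A recalls its proof.

For a real function $c$ on $\mathcal X$, put $W\cdot c:=\sum_x c(x)W_x$. Let $\mathcal M_0$ be the set of distributions of this form. When $W\cdot c\in\mathcal M_0$, the values of $c$ sum to $1$ but may be negative. For such $c$, define
$$I(c):=H(W\cdot c)-\sum_x c(x)H(W_x).$$
On $\mathcal P_{\mathcal X}$ this is the mutual information $\sum_xP(x)D(W_x\|W\cdot P)$. The capacity is $C(W):=\max_{P\in\mathcal P_{\mathcal X}}I(P)$.

As in [1], we use one condition on the channel and one on a distribution $Q\in\mathcal P_{\mathcal Y}$.

- **(A)** The vectors $W_x$, $x\in\mathcal X$, are linearly independent.
- **(B)** $D(W_x\|Q)$ takes the same finite value for all $x\in\mathcal X$.

Finiteness is implicit in [1]. It excludes boundary points of $\mathcal M_0$ at which all the divergences are infinite.

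Let $\mathcal L$ be the set of functions $\ell:\mathcal Y\to\mathbb R$ that solve Muroga's equations
$$\langle W_x,\ell\rangle=-H(W_x)\quad\text{for all }x\in\mathcal X. \tag{3}$$
Under (A), this is a nonempty affine space. Put
$$\phi(\ell):=\log\sum_y e^{\ell(y)},\qquad P_\ell:=e^{\ell-\phi(\ell)}\in\mathcal P_{\mathcal Y}.$$

**Theorem 1.** *Suppose that (A) holds.*

1. *Exactly one $Q_*\in\mathcal M_0$ satisfies (B). The function $\phi$ has a unique minimizer $\ell_*$ on $\mathcal L$, and $Q_*=P_{\ell_*}$. The common value of $D(W_x\|Q_*)$ is $R:=\phi(\ell_*)$.*
2. *The capacity is*
$$C(W)=R-\min_{P\in\mathcal P_{\mathcal X}}D(W\cdot P\|Q_*).$$
3. *Let $\widehat Q$ be the unique function with $W\cdot\widehat Q=Q_*$. Then $C(W)=R$ if and only if $\widehat Q(x)\ge0$ for all $x$. In that case $\widehat Q$ is the only optimal input distribution.*

*Proof.* **Step 1 (identity).** Let $\ell\in\mathcal L$ and $W\cdot c\in\mathcal M_0$. By (3),
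$$D(W\cdot c\|P_\ell)=-H(W\cdot c)-\langle W\cdot c,\ell\rangle+\phi(\ell)=\phi(\ell)-I(c). \tag{4}$$
A point mass $c$ has $I(c)=0$, so
$$D(W_x\|P_\ell)=\phi(\ell)\quad\text{for all }x. \tag{5}$$

**Step 2 (existence).** Every real $t$ satisfies $|t|\le e^t-t$, because $e^t\ge\max(0,2t)$. Hence, for $\ell\in\mathcal L$,
$$\langle W_x,|\ell|\rangle\le\langle W_x,e^\ell-\ell\rangle\le e^{\phi(\ell)}+H(W_x). \tag{6}$$
By (1) and (6), the sublevel sets of $\phi$ in $\mathcal L$ are bounded. They are also closed, so $\phi$ has a minimizer $\ell_*$. Put $Q_*:=P_{\ell_*}$ and $R:=\phi(\ell_*)$.

If $f$ is orthogonal to every $W_x$, then $\ell_*+tf\in\mathcal L$ for all real $t$, and therefore
$$0=\frac{d}{dt}\phi(\ell_*+tf)\Big|_{t=0}=\langle Q_*,f\rangle. \tag{7}$$
Thus $Q_*$ lies in the span of the $W_x$, that is, $Q_*\in\mathcal M_0$. By (5), it satisfies (B) with value $R$.

**Step 3 (uniqueness).** Let $Q=W\cdot c\in\mathcal M_0$ satisfy (B) with value $r$. Finiteness and (1) make $Q$ strictly positive. Condition (B) then says that $\ell:=\log Q+r$ belongs to $\mathcal L$. Since $P_\ell=Q$ and $\phi(\ell)=r$, the identity (4) gives $I(c)=\phi(\ell)$. Applying (4) at $\ell_*$, we get
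$$D(Q\|Q_*)=\phi(\ell_*)-\phi(\ell)\le0.$$
So $Q=Q_*$ by (2). As $\ell_*$ was an arbitrary minimizer and equals $\log Q_*+R$, the minimizer is unique too.

**Step 4 (capacity).** For $P\in\mathcal P_{\mathcal X}$, the identity (4) reads
$$I(P)=R-D(W\cdot P\|Q_*). \tag{8}$$
This proves statement 2. By (2) and (A), we have $I(P)\le R$, with equality exactly when $P=\widehat Q$. This proves statement 3. ∎

Statement 3 contains Theorem 1 of [1], and statement 1 contains its Lemma 2. Appendix C rewrites the result in the natural parameters of [1].

The minimization disappears under the following condition.

- **(C)** Condition (A) holds and $n_1=n_2$.

In this case $\mathcal L$ is a single point and $\mathcal M_0=\mathcal P_{\mathcal Y}$. Steps 1 and 4 alone then justify the classical algorithm of [1], which takes the following form.

> **Algorithm 1** (under Condition (C); [5], [1])
>
> Step 1: By matrix inversion, find functions $f_x$ with $\langle W_{x'},f_x\rangle=\delta_{x,x'}$.
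>
> Step 2: Put $\ell_*=-\sum_xH(W_x)f_x$ and $\widehat Q(x)=\langle P_{\ell_*},f_x\rangle$.
>
> Step 3: If $\widehat Q\ge0$, return $C(W)=\phi(\ell_*)$. Otherwise, report $C(W)<\phi(\ell_*)$.

Next we consider negative coefficients. Put $\mathcal N:=\{x:\widehat Q(x)<0\}$, and let $C(W;S)$ be the capacity with inputs restricted to $S\subset\mathcal X$. Theorem 2 of [1] asserts that (A) implies
$$C(W)=C(W;\mathcal X\setminus\mathcal N). \tag{9}$$
Section III disproves this. The following statement replaces it.

**Theorem 2.** *Suppose that (A) holds and $\mathcal N\ne\emptyset$. Every optimal input distribution vanishes at some point of $\mathcal N$. Hence*
$$C(W)=\max_{x\in\mathcal N}C(W;\mathcal X\setminus\{x\}). \tag{10}$$
*Moreover, $|\mathcal N|\le n_1-2$.*

The proof is in Appendix B. It follows that, under (A), equation (9) holds whenever $|\mathcal N|\le1$, and in particular whenever $n_1\le3$. The examples of [1] invoke (9) only for three inputs.

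## III. Example

Let $n_1=n_2=4$ and
$$
\begin{aligned}
W_1&=(\tfrac12,\tfrac12,0,0), & W_2&=(0,0,\tfrac12,\tfrac12),\\
W_3&=(1,0,0,0), & W_4&=(\tfrac18,\tfrac12,\tfrac14,\tfrac18).
\end{aligned}
$$

**Theorem 3.** *This channel satisfies (C) and has $\mathcal N=\{3,4\}$, but*
$$C(W)\ge\log\tfrac94>\log2=C(W;\{1,2\}).$$
*Thus (9) fails.*

*Proof.* Suppose that $W\cdot c=0$. The difference of the last two coordinates gives $c(4)=0$, and then $c(1)=c(2)=c(3)=0$. So (C) holds.

The four entropies are $(1,1,0,\tfrac74)\log2$. Substitution shows that the solution of (3) is
$$\ell_*=(0,-2,-4,2)\log2.$$
Hence $Q_*=\frac1{85}(16,4,1,64)$. Since
$$512\,W_1+254\,W_2-177\,W_3-504\,W_4=(16,4,1,64),$$
we have $\widehat Q=\frac1{85}(512,254,-177,-504)$ and $\mathcal N=\{3,4\}$.

The supports of $W_1$ and $W_2$ are disjoint, so $C(W;\{1,2\})=\log2$. Now take $P=\frac19(2,4,3,0)$. Then $W\cdot P=\frac19(4,1,2,2)$, and $D(W_x\|W\cdot P)=\log\frac94$ for $x=1,2,3$. Therefore $I(P)=\log\frac94$. ∎

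By Theorem 2, no counterexample satisfying (A) has fewer inputs.

The gap in [1] is in Step 3 of its Appendix E, where the deletion argument is repeated. That argument requires all inputs to have equal divergence to the current point. An input deleted earlier need not have this property, so its divergence is no longer controlled. In the example, the equidistant point for the inputs $\{1,2\}$ is the uniform distribution $U$, and $D(W_3\|U)=\log4$ exceeds $D(W_1\|U)=\log2$.

## IV. Capacity of classical-quantum channel

Now let $W_1,\dots,W_{n_1}$ be density matrices on a space of finite dimension $n_2$. We restrict the space to the support of $\sum_xW_x$. Then
$$\sum_xW_x\ge w\mathbb 1\quad\text{for some }w>0, \tag{11}$$
where $\mathbb 1$ is the identity matrix.

Hermitian matrices replace functions on $\mathcal Y$, with the real inner product $\langle A,B\rangle:=\operatorname{Tr}AB$. Density matrices replace distributions on $\mathcal Y$. The definitions of $H$, $D$, $\mathcal M_0$, $I$, $\mathcal L$, (A), and (B) are otherwise unchanged. As usual, $D(\rho\|\sigma)=\infty$ unless the support of $\sigma$ contains that of $\rho$. We put
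$$C_q(W):=\max_{P\in\mathcal P_{\mathcal X}}I(P),\qquad\phi(L):=\log\operatorname{Tr}e^L,\qquad\rho_L:=e^{L-\phi(L)\mathbb 1}.$$

**Theorem 4.** *Suppose that the cq-channel $W$ satisfies (A). Then $\phi$ has a unique minimizer $L_*$ on $\mathcal L$, and $\sigma_*:=\rho_{L_*}$ is the only element of $\mathcal M_0$ that satisfies (B). The common divergence is $R:=\phi(L_*)$, and*
$$C_q(W)=R-\min_{P\in\mathcal P_{\mathcal X}}D(W\cdot P\|\sigma_*).$$
*Write $\sigma_*=W\cdot\widehat Q$. Then $C_q(W)=R$ if and only if $\widehat Q\ge0$, in which case $\widehat Q$ is the only optimal input distribution. Theorem 2 also holds with $C_q$ in place of $C$.*

*Proof.* Appendix A proves (2) for density matrices. We check the four steps of the proof of Theorem 1.

Step 1 uses only linearity and $\log\rho_L=L-\phi(L)\mathbb 1$. So (4) and (5) hold.

In Step 2, the inequality $|L|\le e^L-L$ holds because both sides are diagonal in an eigenbasis of $L$. Since $0\le W_x\le\mathbb 1$, we obtain (6). Summing over $x$ and using (11) gives
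$$w\operatorname{Tr}|L|\le n_1e^{\phi(L)}+\sum_xH(W_x).$$
So the sublevel sets are compact, and a minimizer exists. For Hermitian $F$, cyclicity of the trace gives $\frac{d}{dt}\operatorname{Tr}(L+tF)^k|_{t=0}=k\operatorname{Tr}L^{k-1}F$. Summing the exponential series yields $\frac{d}{dt}\operatorname{Tr}e^{L+tF}|_{t=0}=\operatorname{Tr}e^LF$. This proves (7), so $\sigma_*\in\mathcal M_0$.

In Step 3, let $\sigma\in\mathcal M_0$ satisfy (B) with value $r$. Its support contains that of every $W_x$, so $\sigma$ is positive definite by (11). The argument then applies to $L:=\log\sigma+r\mathbb 1$.

Step 4 is unchanged. Appendix B uses only the statements just proved and the convexity shown in Appendix A, so it applies as well. ∎

The reference [1] treats the following special case.

- **(D)** Condition (A) holds and $n_1=n_2^2$.

Here $\mathcal M_0$ contains all density matrices, so Theorem 4 includes Lemma 4 of [1]. Let $A_x$ be the Hermitian matrices with $\operatorname{Tr}W_{x'}A_x=\delta_{x,x'}$. Then
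$$L_*=-\sum_xH(W_x)A_x,\qquad\widehat Q(x)=\operatorname{Tr}\rho_{L_*}A_x.$$
The capacity equals $\log\operatorname{Tr}e^{L_*}$ exactly when all these coefficients are nonnegative. This establishes Algorithm 2 of [1], together with the necessity of its sign test.

## V. Comparison

The proof in [1] obtains the equidistant point from a description of the range of expectation parameters of an exponential family. It then proves the criterion using the minimax formula for the capacity, an optimality condition on the support of the input distribution, and the Pythagorean theorem. The reference [9] covers more general problems, including cq-channels, but first develops projections for Bregman divergences and the reverse em-problem. In the present proof, (6) and (7) give existence. The single identity (4) gives equidistance, uniqueness, and both directions of the criterion.

There is also a textbook route to the classical criterion. Once $Q_*$ is available, sufficiency follows from the Kuhn–Tucker theorem [11, Theorem 4.5.1], and necessity follows from the minimax formula and the uniqueness of its minimizer. That route rests on those theorems and still has to construct $Q_*$. Here the one line (8) replaces them.

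Several ingredients are old. Muroga [5] introduced (3) and used it to write the mutual information as output entropy plus a linear term; see [6, Section 2]. He then applied Lagrange multipliers. We read the same expression as a constant minus a divergence, which is the Gibbs variational principle. This is valid on the boundary of the simplex, for signed coefficients, and for matrices. Identity (4) is also a form of the identity of Topsøe [12] and Donald [13]. Minimizing $\phi$ over $\mathcal L$ is the dual program of [10] with equalities in place of inequalities. It appears in Theorem 4 of [1] as a way to calculate a point already known to exist, whereas we use it to prove existence. Our contribution to Theorems 1 and 4 is this short arrangement of the proof, and we claim no priority for the formulas.

The closest work to Theorems 2 and 3 is [8]. It justifies deletion when just one coefficient is negative at each stage. Its analysis of the Euclidean analogue with four points already includes a case in which one of two points with negative coefficients is retained. Theorem 3 gives an exactly checkable channel with this behavior, and so refutes (9).

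## VI. Conclusion and future study

For classical and cq-channels with linearly independent outputs, the analytical capacity formula and its exact range of validity follow from (4) and one minimization. When the sign test fails, some input with a negative coefficient is unused, although other such inputs may be needed. Formula (10) can be applied recursively, but the recursion may branch, and its minimizations need not have closed forms. It would be useful to find broad classes of channels for which an unused input can be identified directly.

## Appendix A: Summary for the divergence

We recall the standard proof of (2) for density matrices, known as Klein's inequality. Distributions are the diagonal case.

We may assume that $D(\rho\|\sigma)$ is finite and restrict the space to the support of $\sigma$. Take spectral decompositions $\rho=\sum_ip_i|u_i\rangle\langle u_i|$ and $\sigma=\sum_jq_j|v_j\rangle\langle v_j|$. The matrix $(|\langle u_i|v_j\rangle|^2)_{i,j}$ is doubly stochastic, so
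$$D(\rho\|\sigma)=\sum_{i,j}|\langle u_i|v_j\rangle|^2\Big(p_i\log\frac{p_i}{q_j}-p_i+q_j\Big).$$
Each bracket is nonnegative and vanishes only when $p_i=q_j$. If the sum is zero, then $\langle u_i|(\rho-\sigma)|v_j\rangle=(p_i-q_j)\langle u_i|v_j\rangle=0$ for all $i,j$. Hence $\rho=\sigma$.

Theorem 2 also uses the convexity of $D(\cdot\|\sigma)$ for positive definite $\sigma$. For a convex combination $\bar\rho=\sum_i\lambda_i\rho_i$ with positive weights, it follows from
$$\sum_i\lambda_iD(\rho_i\|\sigma)-D(\bar\rho\|\sigma)=\sum_i\lambda_iD(\rho_i\|\bar\rho)\ge0.$$

## Appendix B: Proof of Theorem 2

Since $\mathcal N\ne\emptyset$, Theorem 1 gives $R>C(W)\ge0$. Let $P$ be optimal. By (8), it minimizes $D(W\cdot P\|Q_*)$ over $\mathcal P_{\mathcal X}$, and the minimum is positive.

Suppose that $P(x)>0$ for all $x\in\mathcal N$. Then $P_t:=(1-t)P+t\widehat Q$ belongs to $\mathcal P_{\mathcal X}$ for small $t>0$. Since $W\cdot\widehat Q=Q_*$, convexity gives
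$$D(W\cdot P_t\|Q_*)\le(1-t)D(W\cdot P\|Q_*).$$
This contradicts minimality, so $P$ vanishes somewhere on $\mathcal N$. Restricting the inputs cannot increase the capacity, so (10) follows.

The coefficients sum to $1$, so $\mathcal N\ne\mathcal X$. Suppose that $\mathcal N=\mathcal X\setminus\{z\}$, and put $a:=\widehat Q(z)=1+\sum_{x\in\mathcal N}|\widehat Q(x)|$. Then
$$W_z=\frac1aQ_*+\sum_{x\in\mathcal N}\frac{|\widehat Q(x)|}{a}W_x$$
is a convex combination. Convexity gives $R=D(W_z\|Q_*)\le(1-1/a)R$, which contradicts $R>0$. Hence $|\mathcal N|\le n_1-2$. ∎

## Appendix C: Natural parameters

Choose linearly independent functions $f_1,\dots,f_{n_2-1}$ with $\langle W_{n_1},f_j\rangle=0$, and put $h_{i,j}:=\langle W_i,f_j\rangle$. (Equation (8) of [1] prints the index $n_2$ here. We use $n_1$, as its Appendix C does.) Together with the constant function, the $f_j$ form a basis. A function $\ell=\sum_j\theta^jf_j+s$ solves (3) exactly when $s=-H(W_{n_1})$ and
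$$\sum_jh_{i,j}\theta^j=-H(W_i)+H(W_{n_1})\quad\text{for }i<n_1. \tag{12}$$
This is the linear system of [1]. For such $\ell$, the distribution $P_\ell$ is the one denoted there by $P_{\theta,Y}$, and
$$\phi(\ell)=\log\sum_ye^{\sum_j\theta^jf_j(y)}-H(W_{n_1}).$$
Thus (5), whose proof does not use (1), is Theorem 3 of [1]. The same substitution with $n_2^2-1$ Hermitian matrices gives its Theorem 5.

Under (A), statement 1 of our Theorem 1 shows that exactly one of these distributions lies in $\mathcal M_0$. This is Lemma 3 of [1].

Finally, suppose also that $h_{i,j}=0$ for $j\ge n_1$. Then (12) leaves the last $n_2-n_1$ parameters free. It determines the others, because $\dim\mathcal L=n_2-n_1$. Minimizing over the free parameters is therefore minimizing $\phi$ over $\mathcal L$, which gives Theorem 4 of [1]. These last two results tacitly require (1), since otherwise $\mathcal M_0$ contains no strictly positive distribution.
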